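\documentclass{llncs}

\usepackage{amssymb,amsmath}
\usepackage{tikz}
\usetikzlibrary{automata,arrows}

\newcommand{\eps}{\varepsilon}
\newcommand{\imc}{\mathcal{O}}
\newcommand{\mdp}{\mathcal{M}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\hold}{\mathsf{hold}}
\newcommand{\tour}{\mathsf{tour}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{How Fast Must Probabilities Vanish\\ in Open Interval Markov Chains?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In an open interval Markov chain, a scheduler may avoid a target with positive probability although every Markov chain that fits the intervals reaches it almost surely. To do so, it lets transition probabilities tend to $0$. We determine how fast they have to vanish. Each state has a depth $D$, defined by nested end components and computable in polynomial time. For every positive non-increasing sequence $\eps_t \to 0$, the target is reached almost surely under all schedulers whose positive probabilities at step $t$ are $\Omega(\eps_t)$ if and only if $D$ is finite and $\sum_t \eps_t^D$ diverges. The two standard semantics detect only whether $D=0$ and whether $D<\infty$. The criterion extends to parity and Rabin objectives on open interval Markov decision processes, where a controller plays against the scheduler, and a single positional strategy serves for all rates. In that model, comparing the depth with a given number is polynomial-time equivalent to solving parity games, both for parity objectives and for plain reachability.
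\end{abstract}

\section{Introduction}

When the transition probabilities of a system are known only approximately, it can be modelled as an \emph{interval Markov chain} (IMC), which specifies an interval for each of them \cite{JL91}. Two readings of such a model are in common use \cite{SVA06}. Under the uncertain Markov chain (UMC) semantics, the probabilities are chosen once. Under the interval Markov decision process (IMDP) semantics, a scheduler chooses them afresh at every step. In \emph{open} IMCs \cite{CK15}, the intervals need not contain their endpoints. Sproston \cite{Spr18} showed that the two semantics then disagree on whether a target is always reached with probability $1$, and gave a polynomial-time algorithm for each. The disagreement is caused by schedulers that drive some probabilities to $0$. Those constructed in \cite{Spr18} do so at the rate $2^{-t}$, where $t$ is the number of steps taken.

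This leaves a wide gap. A designer may be unable to promise that the probability of a transition stays above a constant, and yet know that it does not decay faster than, say, $t^{-2/3}$. Neither semantics can use this knowledge. We therefore ask: \emph{for a given open IMC, at which rates of decay does almost-sure reachability survive?}

\begin{figure}[t]
\centering
\scriptsize
\begin{tikzpicture}[->,>=stealth',shorten >=1pt,node distance=2.2cm,
  st/.style={draw,circle,inner sep=3pt}]
\node[st,double] (a) {$y_0$};
\node[st] (b) [right of=a] {$y_1$};
\node[st] (c) [right of=b] {$y_2$};
\node[st] (d) [right of=c] {$y_3$};
\path (b) edge node[above] {$(0,1)$} (a)
      (b) edge[bend left] node[above] {$(0,1)$} (c)
      (c) edge[bend left] node[below] {$(0,1)$} (b)
      (c) edge[bend left] node[above] {$(0,1)$} (d)
      (d) edge[bend left] node[below] {$(0,1)$} (c)
      (d) edge[loop right] node {$(0,1)$} (d)
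      (a) edge[loop left] node {$[1,1]$} (a);
\end{tikzpicture}
\caption{The open IMC $\imc_d$ for $d=3$. For $1\le h\le d$, state $y_h$ has the interval $(0,1)$ towards $y_{h-1}$ and towards $y_{\min(h+1,d)}$. The target is $y_0$.}
\label{fig:chain}
\end{figure}

The answer depends on the model. Consider the family in Figure~\ref{fig:chain}, whose first member is the running example of \cite{Spr18}, and let every transition to the left have probability $\eps_t=(t+2)^{-2/3}$ at step $t$. In $\imc_1$ the target is reached almost surely, because $\sum_t\eps_t=\infty$. In $\imc_2$, reaching the target from $y_2$ takes two unlikely steps in a row. As $\sum_t\eps_t^2<\infty$, the target is avoided with positive probability, although no single transition has summable probabilities.

We show that one number describes the situation for every open IMC, every monotone rate and all history-dependent schedulers. It is obtained by taking an IMC-level end component in the sense of \cite{Spr18}, deleting the states that cannot give probability $1$ to the component, and repeating inside what remains. The greatest possible number of rounds is the \emph{depth} $D$. Almost-sure reachability survives the rate $\eps_t$ exactly when $D$ is finite and $\sum_t\eps_t^D=\infty$. For $\eps_t=(t+1)^{-\alpha}$, this means $\alpha D\le 1$. More generally, we identify for each rate the sets that can occur as the set of states visited infinitely often, which gives a criterion of the same form for every $\omega$-regular property. The depth also has a meaning in the UMC semantics. If it is finite, then the worst expected time to reach the target, over chains whose positive probabilities are at least $\eta$, is $\Theta(\eta^{-D})$.

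We then add a controller, which chooses an action before the scheduler resolves the intervals. For Rabin objectives, including reachability and parity, the criterion remains valid. Moreover, the controller gains nothing from memory, from randomisation or from knowing the rate. For reachability and parity objectives, we show that deciding $D\le k$ is equivalent to solving a parity game. The correspondence holds level by level: for reachability, both reductions relate the bound $k$ to games with $2k+O(1)$ priorities. Thus parity games of any number of priorities arise from a pure reachability question, in models whose only interval endpoints are $0$ and $1$.

Section~\ref{sec:defs} defines the model and the depth. Sections~\ref{sec:imc} and~\ref{sec:mdp} give the criterion without and with a controller, and Section~\ref{sec:parity} gives the reductions. Proofs are collected in the appendix.

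{\sl Related work.}
The closest work is \cite{Spr18}, from which we take IMC-level end components and the procedure for finding the maximal ones. In our terms, its two algorithms for universal almost-sure reachability decide $D=0$ and $D<\infty$. Open intervals with actions are used in \cite{Spr20} to analyse timed automata. Recent results on $\omega$-regular control against an adversarial choice of probabilities cover the qualitative analysis of robust MDPs \cite{ACG25}, exact values for closed polytopes \cite{ACG26}, and automata-based methods for closed intervals \cite{BPS26}. None of these restricts the rate at which probabilities vanish. With closed intervals the rate is irrelevant, because the depth is then $0$ or $\infty$.

Criteria of the form $\sum_t\eps_t^d=\infty$ originate in simulated annealing, with Hajek's theorem \cite{Haj88} and its extensions \cite{Tsi89,CK89,NP95}, and our nested components resemble the cycles of Freidlin and Wentzell \cite{FW84}. That theory concerns a given chain in which each transition has a prescribed order of magnitude. Here there is only a lower bound. The scheduler picks the orders of magnitude, may switch transitions off, and may react to the history and to an opponent. Techniques borrowed from the theory of games are credited where they are used.

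\section{Open Interval Markov Chains and Their Depth}\label{sec:defs}

\subsubsection{Preliminaries.}
For a distribution $\mu$ on a finite set $S$, a set $X\subseteq S$ and a function $U:S\to\mathbb{R}$, we write $\mu(X)=\sum_{u\in X}\mu(u)$ and $\mu\cdot U=\sum_{u}\mu(u)U(u)$. We use the conventions $\max\emptyset=0$ and $x^\infty=0$ for $x\in(0,1]$. A graph with one vertex counts as strongly connected.

\subsubsection{Syntax and semantics.}
An \emph{open IMC} is a pair $\imc=(S,\delta)$, where $S$ is a set of $n$ states and each $\delta(s,u)\subseteq[0,1]$ is a non-empty open, half-open or closed interval. Its endpoints $\ell(s,u)\le r(s,u)$ are rationals written in binary. An \emph{assignment} for $s$ is a distribution $\mu$ with $\mu(u)\in\delta(s,u)$ for all $u$. The set $P(s)$ of assignments is required to be non-empty. Define $\overline P(s)$ in the same way from the closures of the intervals. Then
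\begin{equation}\label{eq:mix}
(1-\eta)\nu+\eta\rho\in P(s)\qquad\text{for } \nu\in\overline P(s),\ \rho\in P(s),\ 0<\eta\le1,
\end{equation}
so $\overline P(s)$ is the closure of $P(s)$. Let $\post(s)$ be the union of the supports of the assignments for $s$. Paths, reachability and strongly connected components (SCCs) refer to the graph with edges $(s,u)$ for $u\in\post(s)$.\footnote{In \cite{Spr18}, every pair with $\delta(s,u)\ne[0,0]$ is an edge. This makes a difference only if $\sum_u\ell(s,u)=1$.}

The \emph{UMC semantics} consists of the Markov chains on $S$ whose row for $s$ lies in $P(s)$ for each $s$. In the \emph{IMDP semantics}, a \emph{scheduler} $\sigma$ maps each finite path $s_0\cdots s_t$ to an assignment for $s_t$, which it uses at \emph{step} $t$. This defines a measure $\Pr^\sigma_s$ on infinite paths from $s$. Randomising between assignments would give no further measures, since $P(s)$ is convex.

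\subsubsection{Floors.}
A \emph{floor} is a non-increasing sequence $\eps=(\eps_t)_{t\ge0}$ in $(0,1]$ with limit $0$. A scheduler \emph{respects} a sequence $(e_t)$ if every positive probability that it uses at step $t$ is at least $e_t$. It is an \emph{$\eps$-scheduler} if it respects $(c\eps_t)$ for some $c>0$. There are finitely many paths of each length, so every scheduler is an $\eps$-scheduler for some floor $\eps$.

\subsubsection{Objectives.}
Let $\Inf$ denote the set of states that a path visits infinitely often. An \emph{objective} is given by a family of \emph{bad} subsets of $S$. A path is bad if $\Inf$ is bad, and satisfies the objective otherwise. For \emph{reachability} of a set $T$ of states, which we take to be absorbing, the bad sets are those disjoint from $T$. For a \emph{parity} objective with colouring $\chi:S\to\{1,\dots,2p\}$, where $p\le n$, they are the sets whose highest colour is odd. In both cases, as for all Rabin objectives, a union of bad sets is bad. Any $\omega$-regular property becomes a parity objective on the product with a deterministic automaton.

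\subsubsection{Leaking and forcing.}
A state $s$ \emph{leaks into} $X\subseteq S$ if $\mu(X)>0$ for all $\mu\in P(s)$. It is \emph{forced into} $X$ if $\inf_{\mu\in P(s)}\mu(X)>0$. We say ``out of $B$'' for ``into $S\setminus B$''. Both properties are monotone in $X$, and they coincide if the intervals are closed. They can be read off the intervals.

\begin{lemma}\label{lem:local}
Let $s,u\in S$ and $X,C\subseteq S$, and put $R=\sum_{x\notin X}r(s,x)$.
\begin{enumerate}
\item[(a)] $s$ is forced into $X$ if and only if $\ell(s,x)>0$ for some $x\in X$, or $R<1$.
\item[(b)] $s$ leaks into $X$ if and only if $0\notin\delta(s,x)$ for some $x\in X$, or $R<1$, or $R=1$ and $\delta(s,x)$ is right-open for some $x\notin X$.
\item[(c)] $u\in\post(s)$ if and only if $\ell(s,u)>0$, or $r(s,u)>0$ and $\sum_x\ell(s,x)<1$.
\item[(d)] If $s$ is not forced out of $C$, then some $\nu\in\overline P(s)$ has support $\post(s)\cap C$.
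\end{enumerate}
\end{lemma}

\subsubsection{Depth.}
An \emph{IMC-level end component} (ILEC) \cite{Spr18} is a non-empty set $C\subseteq S$ that induces a strongly connected graph and has no state that is forced out of $C$. We call
\[
\partial C=\{s\in C\mid s\text{ leaks out of }C\}
\]
the \emph{boundary} of $C$. A \emph{nest} of length $m\ge0$ in a set $B\subseteq S$ is a sequence of ILECs
\[
B\supseteq C_1\supseteq\cdots\supseteq C_m\qquad\text{with } C_{i+1}\cap\partial C_i=\emptyset \text{ for } 1\le i<m .
\]
The \emph{depth} $d(B)$ is the supremum of the lengths of the nests in $B$. Given an objective, the \emph{depth of a state} $s$ is
\[
D(s)=\max\{d(C)\mid C\text{ is a bad ILEC reachable from }s\}.
\]

\begin{lemma}\label{lem:depth}
Let $B\subseteq S$.
\begin{enumerate}
\item[(a)] The maximal ILECs inside $B$ are disjoint, and $d(B)$ is the maximum of their depths.
\item[(b)] If $B$ is an ILEC, then $d(B)=1+d(B\setminus\partial B)$.
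\item[(c)] If $B$ contains an ILEC with empty boundary, then $d(B)=\infty$. Otherwise $d(B)\le|B|$.
\end{enumerate}
\end{lemma}

\begin{example}\label{ex:chain}
In $\imc_d$, the set $C_h=\{y_h,\dots,y_d\}$ is an ILEC with boundary $\{y_h\}$, for $1\le h\le d$. These sets form a nest, and every ILEC inside $C_1$ has its leftmost state in its boundary. Hence $d(C_1)=d$. Now replace each transition to the right by a self-loop. The only ILECs are then singletons, and the depth of $y_d$ drops to $1$, although every path from $y_d$ to the target still uses $d$ transitions whose probabilities may vanish.
\end{example}

\section{Vanishing Rates: Interval Markov Chains}\label{sec:imc}

This section establishes the following theorem.

\begin{theorem}\label{thm:imc}
Let $s$ be a state of an open IMC.
\begin{enumerate}
\item Let $\eps$ be a floor and $C\subseteq S$. Some $\eps$-scheduler $\sigma$ has $\Pr^\sigma_s(\Inf=C)>0$ if and only if $C$ is an ILEC reachable from $s$ and $\sum_t\eps_t^{d(C)}<\infty$. Hence an objective holds almost surely from $s$ under all $\eps$-schedulers if and only if
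\[
\sum_{t}\eps_t^{D(s)}=\infty .
\]
\item Let the objective be reachability of $T$. Then $T$ is reached almost surely from $s$ under all schedulers if and only if $D(s)=0$, and in all chains of the UMC semantics if and only if $D(s)<\infty$. If $s\notin T$ and $D(s)<\infty$, then the supremum of the expected time to reach $T$ from $s$, over those chains whose positive entries are at least $\eta$, is $\Theta(\eta^{-D(s)})$ as $\eta\to0$.
\item For reachability and parity objectives, $D(s)$ is computable in polynomial time.
\end{enumerate}
\end{theorem}

\subsubsection{Leaving a set of small depth.}
A visit to $\partial C$ at step $t$ carries a risk of order at least $\eps_t$ of leaving $C$. Between such visits the path moves in a set of smaller depth. Each level of nesting therefore contributes one factor $\eps_t$. The weights $w_t$ in the next lemma collect these factors during the induction.

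\begin{lemma}\label{lem:leave}
Let $d(B)\le k<\infty$ and $c>0$. There is a constant $A$ with the following property. Let $(e_t)$ and $(w_t)$ be non-increasing sequences in $(0,1]$, and let $\sigma$ respect $(ce_t)$. Continue any finite path $s_0\cdots s_N$ according to $\sigma$, and let $\tau\le\infty$ be the first $t\ge N$ with $s_t\notin B$. Then
\[
\Ex\sum_{N\le t<\tau}w_te_t^k\le Aw_N .
\]
\end{lemma}

\subsubsection{Remaining in a set of large depth.}
In the other direction, we use two kinds of assignment. Those of the first kind push the path towards the innermost member of a nest, and never let it fall back by more than one member in a step. Those of the second kind explore the whole ILEC. A function $U_\eta$ measures the risk of leaving.

\begin{lemma}\label{lem:stay}
Let $C$ be an ILEC of depth $d\le\infty$. There are constants $c,L>0$ and, for all small $\eta>0$, a function $U_\eta:S\to[0,1]$ and assignments $\hold^\eta_s,\tour^\eta_s\in P(s)$ for $s\in C$, such that:
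\begin{enumerate}
\item[(i)] the positive entries of these assignments are at least $c\eta$, and $\tour^\eta_s(u)\ge c$ for all $u\in\post(s)\cap C$;
\item[(ii)] $U_\eta=1$ outside $C$, $U_\eta\le L\eta$ on $C$, and $U_\eta$ is non-decreasing in $\eta$;
\item[(iii)] $\hold^\eta_s\cdot U_\eta\le U_\eta(s)+L\eta^d$ and $\tour^\eta_s\cdot U_\eta\le L\eta$.
\end{enumerate}
\end{lemma}

The scheduler for Theorem~\ref{thm:imc} takes $\eta$ proportional to $\eps_t$. It holds most of the time, and tours so rarely that the added risk is summable. A similar alternation is familiar from mean-payoff parity games \cite{CHJ05}. The scheduler depends only on the current state and the step number.

\subsubsection{Computation of $D(s)$.}
The maximal ILECs inside a set $B$ are found as in \cite{Spr18}: split $B$ into SCCs, delete any state that is forced out of its SCC, and repeat. By Lemma~\ref{lem:local}, these ILECs and their boundaries are computable in polynomial time. Lemma~\ref{lem:depth} now gives a recursion for $d(B)$, which returns $\infty$ on meeting an empty boundary. It has at most $n$ levels, and the ILECs treated at one level are disjoint, so it takes polynomial time.

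Let $S_s$ be the set of states reachable from $s$. For reachability, $D(s)=d(S_s\setminus T)$. For parity, a bad ILEC inside $S_s$ with highest colour $q$ lies in a maximal ILEC of $\{u\in S_s\mid\chi(u)\le q\}$, which is bad and at least as deep. So it suffices to examine, for each odd $q$, those maximal ILECs of this set that contain colour $q$. This proves part~3 of Theorem~\ref{thm:imc}.

\section{Vanishing Rates: Interval Markov Decision Processes}\label{sec:mdp}

In an \emph{open interval MDP} $\mdp$, each state has its own finite non-empty set of \emph{actions}. Each action $a$ has intervals $\delta(a,\cdot)$ with a non-empty set $P(a)$ of assignments. We define $\post(a)$, leaking and forcing for actions as we did for states. At each step, a \emph{strategy} of the controller picks an action of the current state, possibly at random, as a function of the history of states and actions. The scheduler sees the history and this action, and picks an assignment for it. The definition of $\eps$-schedulers is unchanged.

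A \emph{positional} strategy $\pi$ fixes one action per state, and so yields an open IMC $\mdp^\pi$. Let $D_\pi(s)$ be the depth of $s$ in $\mdp^\pi$, and let
\[
D(s)=\min\{D_\pi(s)\mid\pi\text{ positional}\}.
\]
Given a floor $\eps$, a \emph{spoiler from $s$} is an $\eps$-scheduler under which the probability of a bad path from $s$ is bounded away from $0$ over all strategies.

\begin{theorem}\label{thm:mdp}
Consider an open interval MDP and an objective whose bad sets are closed under union. There is a positional strategy $\pi^*$ such that, for every floor $\eps$ and state $s$:
\begin{enumerate}
\item if $\sum_t\eps_t^{D(s)}=\infty$, then under $\pi^*$ the objective holds almost surely from $s$ against all $\eps$-schedulers;
\item if $\sum_t\eps_t^{D(s)}<\infty$, then there is a spoiler from $s$.
\end{enumerate}
\end{theorem}

\subsubsection{The strategy.}
Part~1 follows from Theorem~\ref{thm:imc} and the next lemma.

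\begin{lemma}\label{lem:uniform}
Some positional strategy $\pi^*$ has $D_{\pi^*}(s)=D(s)$ for all $s$.
\end{lemma}

\subsubsection{The spoiler.}
In the situation of part~2, Theorem~\ref{thm:imc} supplies a scheduler against each positional strategy, and these schedulers must be merged. We use the method of splitting the actions of one state and interleaving two plays, developed for finite stochastic games by Gimbert and Kelmendi \cite{GK23}. It can be adapted to our time-dependent constraint because floors are monotone: a scheduler that is paused, and so underestimates the time, still respects the floor.

\begin{lemma}\label{lem:merge}
Fix a floor and an objective whose bad sets are closed under union. Partition the actions of a state $v$ into two non-empty sets, and let $\mdp_1,\mdp_2$ be the models that keep only the first set and only the second set, respectively. If $\mdp_1$ has a spoiler from $s$ and $\mdp_2$ has a spoiler from $v$, then $\mdp$ has a spoiler from $s$.
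\end{lemma}

\section{Depth and Parity Games}\label{sec:parity}

In a \emph{parity game}, players Even and Odd move a token on a finite graph with integer priorities on its vertices or, equivalently, on its moves. Even wins if the highest priority seen infinitely often is even. From each vertex one player can force a win, and can do so with a positional strategy \cite{Zie98}.

\begin{theorem}\label{thm:parity}
The following constructions can be carried out in polynomial time.
\begin{enumerate}
\item Given an open interval MDP with $n$ states, a parity objective with colours in $\{1,\dots,2p\}$ and a number $0\le k\le n$, construct a parity game with priorities in $\{0,\dots,2k+2p+2\}$ and a vertex for each state $s$, from which Even wins if and only if $D(s)\le k$. Reachability is covered by $p=1$.
\item Given a parity game with vertex priorities in $\{0,\dots,2k-1\}$, with $k$ in unary, construct an open interval MDP with a reachability objective and a state $s_v$ for each vertex $v$, such that Even wins from $v$ if and only if $D(s_v)\le k$. All interval endpoints are $0$ or $1$.
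\end{enumerate}
\end{theorem}

A finite depth is at most $n$. Hence, for reachability and parity objectives, $D$ is computable in quasi-polynomial time by \cite{CJKLS17}. Recent preprints solve parity games in polynomial time; see \cite[Theorem~2]{Com26}, which builds on work of OpenAI. With that result, $D$ is computable in polynomial time. None of our proofs depends on it.

\subsubsection{From depth to parity games.}
We first describe a game $\game_k$ in which Even has exponentially many moves. Its positions are pairs $(s,q)$ of a state and a \emph{mode} $q\in\{0,\dots,p\}$. To play a \emph{round} at $(s,q)$, Even names an action $a$ of $s$ and a set $X\subseteq\post(a)$. Odd then moves to $(u,q)$, either for some $u\in\post(a)$ with an even priority $\alpha$, or for some $u\in X$ with an odd priority $\beta$. Put $b=2k+2$.

At $(s,0)$, Even picks an \emph{index} $q\le p$ with $\chi(s)\le2q$, and one of:
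\begin{description}
\item[(M1)] if $\chi(s)=2q$, a round with $X=\emptyset$ and $\alpha=b+2q$;
\item[(M2)] a round with $a$ forced into $X$, $\alpha=b+2q$ and $\beta=b+2q-1$;
\item[(M3)] a move to $(s,q)$ with priority $b+2q-1$.
\end{description}
At $(s,q)$ with $q\ge1$, she picks one of the following, where (N2) and (N3) require $\chi(s)\le2q$:
\begin{description}
\item[(N1)] a move to $(s,0)$ with priority $0$;
\item[(N2)] for an index $0\le j\le k$, a round with $a$ forced into $X$, $\alpha=2j+2$ and $\beta=2j+1$;
\item[(N3)] for an index $0\le j<k$, a round with $a$ leaking into $X$, $\alpha=2j+2$ and $\beta=2j+3$.
\end{description}
Moves (M1) and (M2) follow the gadget of Chatterjee, Jurdzi\'nski and Henzinger for almost-sure parity \cite{CJH03}. With (M3), Even claims that she can leave the current bad region quickly enough. She must then justify the claim with (N2) and (N3), and relying on a leak costs her one level.

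\begin{lemma}\label{lem:game}
Even wins $\game_k$ from $(s,0)$ if and only if $D(s)\le k$.
\end{lemma}

It remains to avoid the explicit choice of $X$. By Lemma~\ref{lem:local}, the conditions on $X$ are essentially weighted threshold functions, which have small monotone circuits by a result of Beimel and Weinreb \cite{BW06}. The appendix includes a construction.

\begin{lemma}\label{lem:circuit}
For each action $a$, one can construct in polynomial time circuits of AND and OR gates that decide, from the indicator vector of $X\subseteq\post(a)$, whether $a$ is forced into $X$ and whether $a$ leaks into $X$.
\end{lemma}

In rounds other than (M1), let Even announce everything except $X$. Odd either makes an $\alpha$-move or challenges her. In a challenge, a token descends from the output of a copy of the relevant circuit. Even moves it at OR gates and Odd at AND gates. When it reaches an input $u$, play continues at $(u,q)$ with priority $\beta$. All intermediate moves have priority $0$. The inputs reachable under a positional strategy of Even form a set that satisfies the circuit. Conversely, she can confine the token to any satisfying set by moving to gates that it makes true. So her positional winning strategies translate in both directions, and part~1 of Theorem~\ref{thm:parity} follows.

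\subsubsection{From parity games to depth.}
Chatterjee and Fijalkow \cite{CF11} encode priorities by explicit small probabilities in a quantitative game. We have only a qualitative question and a single floor, and we encode them by nesting. An odd priority becomes a delay, and an even priority becomes a chance of reaching the target.

The model has an absorbing target $\top$ and, for each vertex $v$, a \emph{choice state} $\hat v$ and a separate \emph{gadget} with entry $s_v$. Intervals that are not mentioned are $[0,0]$.
\begin{itemize}
\item If $v$ has priority $2i$, the gadget has states $s_v=x_1,\dots,x_{k-i}$. State $x_h$ has the interval $(0,1)$ towards $x_{h+1}$ and towards $\hat v$, where $x_{k-i+1}=\top$.
\item If $v$ has priority $2i-1$, the gadget has states $s_v=y_1,\dots,y_i$, connected as in $\imc_i$, where $y_0=\hat v$.
\item If $v$ belongs to Even, then $\hat v$ has one action for each successor $v'$, with $[1,1]$ towards $s_{v'}$. Otherwise $\hat v$ has a single action, with $[0,1]$ towards $s_{v'}$ for each successor $v'$.
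\end{itemize}
Positional strategies of the controller are the same as those of Even. Part~2 of Theorem~\ref{thm:parity} therefore follows from the next lemma.

\begin{lemma}\label{lem:hard}
A positional strategy $\pi$ wins the parity game from $v$ if and only if $D_\pi(s_v)\le k$.
\end{lemma}

\section{Conclusion}

For almost-sure reachability, the UMC and IMDP semantics of open IMCs are the two ends of a hierarchy, and the chains $\imc_d$ show that all of its levels are different. The level of a state determines both the monotone rates of decay that it tolerates and its worst expected hitting time. With a controller, the levels correspond to the number of priorities in a parity game.

Our results are qualitative, and we have not determined optimal probabilities under a floor. We have also used the interval structure in Lemma~\ref{lem:local}(d), which lets a scheduler favour any transition inside a component while keeping the probability of leaving it small. This can fail when probabilities are tied together by linear constraints, and finding the right notion of depth for such models is left open.

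\section{Appendix}

\subsection{Proofs from Section~\ref{sec:defs}}

\subsubsection{Proof of Lemma~\ref{lem:local}.}
An assignment with $\mu(X)=0$ exists if and only if $0\in\delta(s,x)$ for all $x\in X$ and the interval $J=\sum_{x\notin X}\delta(s,x)$ contains $1$. For any $\rho\in P(s)$, this interval contains $\rho(S\setminus X)\le1$. So $1\in J$ if and only if $R>1$, or $R=1$ and all summands are right-closed. This proves~(b). By compactness, $s$ is forced into $X$ if and only if no $\nu\in\overline P(s)$ has $\nu(X)=0$. Thus (a) is (b) for the closed intervals.

By \eqref{eq:mix}, $\post(s)$ is also the union of the supports of the members of $\overline P(s)$. If $\sum_x\ell(s,x)=1$, the only member is $\ell(s,\cdot)$. Otherwise, each $\nu\in\overline P(s)$ has $\nu(x)>\ell(s,x)$ for some $x$. A small amount of mass can then be moved from $x$ to any $u$ with $\nu(u)=0<r(s,u)$, without leaving $\overline P(s)$ and without removing $x$ from the support. This proves~(c). For~(d), start from some $\nu\in\overline P(s)$ with $\nu(C)=1$. If $\sum_x\ell(s,x)=1$, it already has support $\post(s)$. Otherwise, add the missing states of $\post(s)\cap C$ to its support one by one, as just described.
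\qed

\subsubsection{Proof of Lemma~\ref{lem:depth}.}
The union of two intersecting ILECs is an ILEC, and every non-empty nest lies in its first member. This gives~(a). If $B$ is an ILEC, the first member $C_1$ of a nest in $B$ can be replaced by $B$, because a state that does not leak out of $C_1$ does not leak out of $B$. The nests that start with $B$ are exactly those consisting of $B$ followed by a nest in $B\setminus\partial B$, which gives~(b). An ILEC with empty boundary can be repeated any number of times in a nest. If $B$ contains no such ILEC, its nests are strictly decreasing. This gives~(c).
\qed

\subsection{Proofs from Section~\ref{sec:imc}}

\subsubsection{Proof of Lemma~\ref{lem:leave}.}
By decreasing $c$, we may assume that $\mu(X)\ge c$ whenever $\mu\in P(s)$ and $s$ is forced into $X$. We use induction on $|B|$, for all $k$ at once. If $B=\emptyset$, the sum is empty.

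Suppose that $B$ is not strongly connected. The SCCs of the graph induced by $B$ are smaller than $B$ and have depth at most $k$. Between $N$ and $\tau$, the path stays in each of them during at most one interval of time. Apply the induction hypothesis at the start $t$ of each interval, use $w_t\le w_N$, and add the bounds.

Suppose that $B$ is strongly connected. If some $u\in B$ is forced out of $B$, put $F=\{u\}$ and $o=0$. Otherwise $B$ is an ILEC, and we put $F=\partial B$ and $o=1$. In both cases $F\neq\emptyset$ and $0\le d(B\setminus F)\le k-o$, by Lemma~\ref{lem:depth}. Moreover, from a state of $F$ at step $t$, the path leaves $B$ with probability at least $ce_t^o$. Hence
\begin{equation}\label{eq:visits}
\sum_{t\ge N}ce_t^o\Pr(t<\tau,\ s_t\in F)\le\sum_{t\ge N}\Pr(\tau=t+1)\le1 .
\end{equation}
Put $w'_t=w_te_t^o$. This sequence is non-increasing, and $w_te_t^k=w'_te_t^{k-o}\le w'_t$. Let $A'$ be the constant for $B\setminus F$ and $k-o$. The steps in $[N,\tau)$ consist of visits to $F$ and of stays in $B\setminus F$, each of which begins at $N$ or directly after a visit to $F$. The stay that begins at $N$ contributes at most $A'w'_N\le A'w_N$ in expectation. A visit to $F$ at step $t$, together with the stay that follows it, contributes at most $w'_t+A'w'_{t+1}\le(1+A')w_Ne_t^o$ in conditional expectation. By \eqref{eq:visits}, we can take $A=A'+(1+A')/c$.
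\qed

\subsubsection{Proof of Lemma~\ref{lem:stay}.}
If $d<\infty$, take a nest $C=C_1\supseteq\dots\supseteq C_m$ with $m=d$. If $d=\infty$, take an ILEC $C^*\subseteq C$ with empty boundary and the nest $C,C^*,C^*$, so that $m=3$. Put $C_0=S$, and let $\lambda(s)$ be the largest $i$ with $s\in C_i$.

Let $1\le i\le m$ and $s\in C_i$. By Lemma~\ref{lem:local}(d), there is $\nu_{i,s}\in\overline P(s)$ with support $\post(s)\cap C_i$. There is also $\rho_{i,s}\in P(s)$ with support inside $C_{i-1}$: for $i=1$ this is trivial, and for $i>1$ it holds because $s\notin\partial C_{i-1}$. Define
\[
\mu^\eta_{i,s}=(1-\eta)\nu_{i,s}+\eta\rho_{i,s},\qquad
\hold^\eta_s=\mu^\eta_{\lambda(s),s},\qquad
\tour^\eta_s=\mu^\eta_{1,s}.
\]
These are assignments by \eqref{eq:mix}. Property~(i) holds for $\eta\le1/2$ if $c$ is half the least positive entry of all the $\nu_{i,s}$ and $\rho_{i,s}$.

For $1\le i<m$, the rows $\nu_{i,s}$ form an irreducible Markov chain on $C_i$. Let $H_i(s)$ be its expected time to reach $C_{i+1}$ from $s$. Then $\nu_{i,s}\cdot H_i=H_i(s)-1$ for $s\in C_i\setminus C_{i+1}$. Let $H\ge1$ bound all these times, put $K=2H$, and assume $HK\eta\le1/2$. Define
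\[
U_\eta(s)=\begin{cases}
1&\text{if }\lambda(s)=0,\\
(K\eta)^iH_i(s)&\text{if }\lambda(s)=i\text{ and }1\le i<m,\\
0&\text{if }\lambda(s)=m.
\end{cases}
\]
Then $U_\eta\le1$ everywhere, and $U_\eta\le H(K\eta)^i$ on $C_i$ for $0\le i\le m$. This gives~(ii) for $L\ge HK$, and also $\tour^\eta_s\cdot U_\eta\le HK\eta+\eta$.

Let $\lambda(s)=i$ with $1\le i<m$. On $C_i$ we have $U_\eta\le(K\eta)^iH_i+H(K\eta)^{i+1}$. Therefore
\begin{align*}
\hold^\eta_s\cdot U_\eta
&\le\nu_{i,s}\cdot U_\eta+\eta\,\rho_{i,s}\cdot U_\eta\\
&\le(K\eta)^i(H_i(s)-1)+H(K\eta)^{i+1}+\eta H(K\eta)^{i-1}\\
&=U_\eta(s)+(K\eta)^i\,(-1+HK\eta+H/K)\ \le\ U_\eta(s).
\end{align*}
If $\lambda(s)=m$, then $\hold^\eta_s\cdot U_\eta=\eta\,\rho_{m,s}\cdot U_\eta$. For $d<\infty$ this is at most $HK^{d-1}\eta^d$. For $d=\infty$ it is $0$, because $C_{m-1}=C_m$. So (iii) holds for large enough $L$.
\qed

\subsubsection{Proof of Theorem~\ref{thm:imc}, part 1.}
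$(\Rightarrow)$
Let $\Pr^\sigma_s(\Inf=C)>0$. Then $C$ is reachable and strongly connected. If a state of $C$ were forced out of $C$, almost every path that visits it infinitely often would be outside $C$ infinitely often. So $C$ is an ILEC, as observed in \cite{Spr18}. Suppose that $\sum_t\eps_t^{d(C)}=\infty$, so that $d(C)$ is finite. Apply Lemma~\ref{lem:leave} with $B=C$, $k=d(C)$, $e=\eps$ and $w=1$. The sum in the lemma is infinite when $\tau=\infty$. Thus, for each $N$, the path is almost surely outside $C$ at some time $t\ge N$. This contradicts the assumption.

$(\Leftarrow)$
Let $d=d(C)$. Since $\eps_t\to0$, there is a union $I$ of infinitely many disjoint blocks of $n$ consecutive integers such that $\sum_{t\in I}\eps_t<\infty$. Let $\eta_t=\gamma\eps_t$ for a small $\gamma>0$. At each $u\notin C$, the scheduler uses a fixed assignment with support $\post(u)$, which exists by convexity. At $u\in C$ and step $t$, it uses $\tour^{\eta_t}_u$ if $t\in I$, and $\hold^{\eta_t}_u$ otherwise. By Lemma~\ref{lem:stay}(i), this is an $\eps$-scheduler.

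The path enters $C$ with positive probability. Condition on a finite path that does so, and consider the process $U_{\eta_t}(s_t)$, stopped when the path leaves $C$. It starts at a value of at most $L\eta_0$, and equals $1$ once stopped. Since $U_{\eta_{t+1}}\le U_{\eta_t}$, its expected increment at step $t$ is at most $L\eta_t$ for $t\in I$, and at most $L\eta_t^d$ otherwise. The probability of ever leaving $C$ is therefore at most
\[
L\Big(\eta_0+\sum_{t\in I}\eta_t+\sum_t\eta_t^d\Big),
\]
which is less than $1$ for small $\gamma$. In each block of $I$ that starts with the path in $C$, any given state of $C$ is visited with conditional probability at least $c^n$. By the conditional Borel--Cantelli lemma, almost every path that remains in $C$ has $\Inf=C$.

The statement about objectives follows, because convergence of $\sum_t\eps_t^d$ is preserved when $d$ increases, and the series diverges for $d=0$.
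\qed

\subsubsection{Proof of Theorem~\ref{thm:imc}, part 2.}
If $D(s)=0$, then part~1 gives almost-sure reachability for every floor, and hence for every scheduler. If $D(s)\ge1$, part~1 with $\eps_t=2^{-t}$ gives a scheduler that avoids $T$ with positive probability.

If $D(s)=\infty$, some reachable ILEC disjoint from $T$ has empty boundary. Choose assignments that stay in it at its states, and assignments with full support $\post(u)$ elsewhere. The resulting chain avoids $T$ with positive probability. If $D(s)<\infty$, apply Lemma~\ref{lem:leave} with $B=S_s\setminus T$, $k=D(s)$, $c=1$, $w=1$ and the constant sequence $e=\eta$. Every chain whose positive entries are at least $\eta$ then has expected hitting time at most $A\eta^{-D(s)}$. In particular, every chain of the UMC semantics reaches $T$ almost surely.

The lower bound is trivial if $D(s)=0$ and $s\notin T$. Otherwise, let $C$ be a reachable bad ILEC of depth $d=D(s)$, take $c$ and $L$ from Lemma~\ref{lem:stay}, and put $\xi=\eta/c$. Use $\hold^\xi_u$ for $u\in C$, and fixed assignments with full support elsewhere. For small $\eta$, all positive entries are at least $\eta$. The probability of reaching $C$ is positive and independent of $\eta$. As in part~1, the probability of then leaving $C$ within $N$ steps is at most $L\xi+NL\xi^d$. For $N=\lfloor\xi^{-d}/(4L)\rfloor$ and small $\eta$, this is at most $1/2$. So the expected hitting time is $\Omega(\eta^{-d})$.
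\qed

\subsection{Proofs from Section~\ref{sec:mdp}}

\subsubsection{Proof of Lemma~\ref{lem:uniform}.}
List the positional strategies as $\pi_1,\pi_2,\dots$, let $i(s)$ be the least $i$ with $D_{\pi_i}(s)=D(s)$, and put $\pi^*(s)=\pi_{i(s)}(s)$. An edge $(s,u)$ of $\mdp^{\pi^*}$ is an edge of $\mdp^{\pi_{i(s)}}$, so $D(u)\le D_{\pi_{i(s)}}(u)\le D(s)$. Hence the pair $(D(\cdot),i(\cdot))$ is lexicographically non-increasing along edges.

Let $C$ be a bad ILEC of $\mdp^{\pi^*}$ reachable from $s$, and let $u\in C$. The pair is constant on $C$, so $\pi^*$ and $\pi_{i(u)}$ agree on $C$. Thus $C$ is a bad ILEC of the same depth in $\mdp^{\pi_{i(u)}}$, and $d(C)\le D_{\pi_{i(u)}}(u)=D(u)\le D(s)$.
\qed

\subsubsection{Proof of Lemma~\ref{lem:merge}.}
Let $\sigma_1,\sigma_2$ be the two spoilers. Cut a play of $\mdp$ from $s$ at its visits to $v$. Assign the part before the first visit to \emph{strand}~1. Assign each later part to strand~$i$ if its first action belongs to $\mdp_i$. A history $h_t$ with $t$ steps thus gives a history $h^1_t$ of $\mdp_1$ from $s$ and a history $h^2_t$ of $\mdp_2$ from $v$, and each step extends exactly one of them. When the action $a$ extends strand $i$, let $\sigma$ use the assignment $\sigma_i(h^i_t,a)$. The history $h^i_t$ has some number $t'\le t$ of steps, and $\eps_{t'}\ge\eps_t$. So $\sigma$ is an $\eps$-scheduler.

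For a history $h$ of $\mdp_i$, let $f_i(h)$ be the infimum, over the strategies of $\mdp_i$, of the probability that the continuation of $h$ under $\sigma_i$ is bad. For every action $a$ available in $\mdp_i$ after $h$,
\begin{equation}\label{eq:sub}
f_i(h)\le\sum_u\sigma_i(h,a)(u)\,f_i(hau),
\end{equation}
since the controller may play $a$ and then continue almost optimally.

Fix a strategy $\zeta$ of $\mdp$. We show that the play is bad with probability at least $f_1(s)f_2(v)$, which is positive and independent of $\zeta$. Randomised strategies are mixtures of deterministic ones, so we may assume that $\zeta$ is deterministic. Put $F_t=f_1(h^1_t)f_2(h^2_t)$. At each step only one factor can change, so \eqref{eq:sub} shows that $F_t$ is a submartingale with values in $[0,1]$. Its limit $F_\infty$ satisfies
\[
\Pr(F_\infty>0)\ge\Ex F_\infty\ge F_0=f_1(s)f_2(v).
\]

Let $G_i$ be the event that strand $i$ is infinite and not bad. We claim that
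\begin{equation}\label{eq:strand}
\Pr(G_i\mid h_t)\le1-f_i(h^i_t).
\end{equation}
Generate the transitions after time $t$ from two independent sequences of uniform random numbers, one for each strand, with the $j$-th further step of a strand using the $j$-th number of its sequence. Fix the sequence of the other strand. The actions that $\zeta$ takes in strand $i$ are then a function of the history of strand $i$ alone. They form a strategy of $\mdp_i$, which we complete by fixed actions where strand $i$ is never resumed. Under this strategy and $\sigma_i$, the continuation of $h^i_t$ is bad with probability at least $f_i(h^i_t)$. This continuation equals strand $i$ whenever that strand is infinite. Integrating over the fixed sequence gives \eqref{eq:strand}.

By L\'evy's zero--one law, the left side of \eqref{eq:strand} tends to $1$ almost everywhere on $G_i$. Hence $F_\infty=0$ almost everywhere on $G_1\cup G_2$. So on almost every play with $F_\infty>0$, all infinite strands are bad. At least one strand is infinite, and the set $\Inf$ of the play is the union of those of its infinite strands. The play is therefore bad.
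\qed

\subsubsection{Proof of Theorem~\ref{thm:mdp}, part 2.}
We use induction on the number of actions. If every state has a single action, Theorem~\ref{thm:imc} applies. Otherwise, split the actions of some state $v$ to obtain $\mdp_1$ and $\mdp_2$. Removing actions cannot decrease $D(s)$, so both models have spoilers from $s$. If $\mdp_2$ has a spoiler from $v$, Lemma~\ref{lem:merge} finishes the proof.

Suppose that it has none. By the induction hypothesis, some positional strategy $\pi$ of $\mdp_2$ has $\sum_t\eps_t^{D_\pi(v)}=\infty$. The series also diverges for each shifted floor $(\eps_{N+t})_t$. By Theorem~\ref{thm:imc}, if the controller switches to $\pi$ on reaching $v$, at whatever time, then the objective holds almost surely from there against every $\eps$-scheduler.

Let $\sigma$ be a spoiler from $s$ in $\mdp_2$, guaranteeing probability $\gamma>0$. Given a strategy $\zeta$ of $\mdp$, let $\zeta'$ follow $\zeta$ until $v$ is first reached, and $\pi$ from then on. This is a strategy of $\mdp_2$. Under $\sigma$ and $\zeta'$, the bad plays that visit $v$ have probability $0$, so the bad plays that avoid $v$ have probability at least $\gamma$. The latter plays have the same probability in $\mdp$, under $\zeta$ and the scheduler that follows $\sigma$ until $v$ is reached and uses fixed assignments afterwards. That scheduler is therefore a spoiler from $s$ in $\mdp$.
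\qed

\subsection{Proofs from Section~\ref{sec:parity}}

\subsubsection{Proof of Lemma~\ref{lem:game}.}
$(\Leftarrow)$
Let $D_\pi(s)\le k$. We work in $\mdp^\pi$, and Even always names the action given by $\pi$. We build her strategy by two inductions on $|B|$, for sets $B\subseteq S_s$. In both, the empty set is trivial. If $B$ is not strongly connected, we treat its SCCs separately. This suffices because a play that remains in $B$ eventually remains in one of them. So we only describe the strongly connected case.

\emph{First induction.} If $d(B)\le j\le k$, we assign rounds (N2) and (N3) to the states of $B$, with priorities at most $2j+2$, so that Even wins every infinite sequence of these rounds that remains in $B$.
\begin{itemize}
\item If some $u\in B$ is forced out of $B$, give it (N2) with index $j$ and $X=\post(u)\setminus B$. Continue with $B\setminus\{u\}$ and $j$.
\item Otherwise $B$ is an ILEC, $j\ge1$ and $\partial B\ne\emptyset$. Give each $u\in\partial B$ the round (N3) with index $j-1$ and $X=\post(u)\setminus B$. Continue with $B\setminus\partial B$ and $j-1$.
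\end{itemize}
In a play that remains in $B$, Odd makes only $\alpha$-moves at the states just treated. Their priority is $2j+2$ in the first case and $2j$ in the second, and no other state of $B$ produces a higher one. So Even wins if these states are visited infinitely often. Otherwise she wins by induction.

\emph{Second induction.} Let $q_B=\lceil\max\chi(B)/2\rceil$. We assign to each state of $B$ a mode and a round. On arriving at a state in a different mode, Even first changes to the assigned mode by (N1) and (M3), as needed. We ensure that the priorities produced at states of $B$ are at most $b+2q_B$, and that Even wins all plays that eventually remain in $B$.
\begin{itemize}
\item If some $u\in B$ is forced out of $B$, give it mode $0$ and (M2) with index $q_B$ and $X=\post(u)\setminus B$. Continue with $B\setminus\{u\}$.
\item If $B$ is an ILEC that is not bad, it contains a state $u$ of colour $2q_B$. Give $u$ mode $0$ and (M1). Continue with $B\setminus\{u\}$.
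\item If $B$ is a bad ILEC, then $d(B)\le k$. Give all its states mode $q_B$ and the rounds of the first induction.
\end{itemize}
In the first two cases, a play that remains in $B$ sees the priority $b+2q_B$ at each visit to $u$. If there are finitely many such visits, induction applies. In the third case the mode stops changing, and the first induction applies. Taking $B=S_s$ gives a winning strategy from $(s,0)$.

\smallskip
$(\Rightarrow)$
Fix a positional strategy with which Even wins from $(s,0)$, and hence from every position reachable under it. Call the moves (M3) and (N1) \emph{silent}. No reachable cycle is silent, because its highest priority would be odd. So from each reachable position, the silent moves lead to a unique position with the same state at which Even plays a round.

The reachable positions at which she plays a round form an open IMC $\imc'$, with the colours of their states. If she names $a$ at a position $z$ of mode $q$, then for each $u\in\post(a)$ we put the interval $\delta(a,u)$ between $z$ and the position to which $(u,q)$ leads silently. Other intervals are $[0,0]$. The assignments for $z$ correspond exactly to those for $a$, and we regard her set $X$ as a set $X_z$ of successors of $z$. An edge of $\imc'$ \emph{carries} the round at its source and the silent moves that follow it.

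We show that every bad ILEC of $\imc'$ has depth at most $k$. This suffices, for the following reason. The floor $\eps_t=(t+1)^{-2/(2k+1)}$ has $\sum_t\eps_t^d=\infty$ if and only if $d\le k$. The controller can keep track of the position in $\imc'$ and play the action named there. Every $\eps$-scheduler of $\mdp$ then induces one of $\imc'$, so the objective holds almost surely by Theorem~\ref{thm:imc}. Thus there is no spoiler from $s$, and Theorem~\ref{thm:mdp} gives $D(s)\le k$.

We use two facts about an ILEC $C$ of $\imc'$. First, if $z\in C$ plays (M2) or (N2), then $X_z$ meets $C$, since $z$ is forced into $X_z$ but not out of $C$. Second, the following is impossible for an odd number $\beta$ and a non-empty set $Q\subseteq C$:
\begin{quote}
$(*)$ From each position of $Q$, Odd can traverse some edge inside $C$ with highest priority $\beta$. From each position of $C\setminus Q$, he can traverse every edge inside $C$ with priorities at most $\beta$.
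\end{quote}
Indeed, Odd would win by taking the former edges at $Q$, and shortest paths to $Q$ inside $C$ elsewhere.

Now let $C$ be a bad ILEC. Suppose that some edge inside $C$ carries one of (M1)--(M3), and let $q$ be the largest index of such a move. We claim that all colours in $C$ are at most $2q$. A position of mode $0$ in $C$ has an edge inside $C$, which carries its round, so the claim holds there. A position of mode $q'\ge1$ in $C$ is the end of a path in $C$ whose first edge carries a move made in mode $0$. That path carries (M3) with index $q'$, so $q'\le q$, and the claim holds there too. As $C$ is bad, it has no colour $2q$, so none of its positions plays (M1) with index $q$. Let $Q$ consist of the positions of $C$ that play (M2) with index $q$, or have an edge inside $C$ carrying (M3) with index $q$. Then $Q$ and $\beta=b+2q-1$ satisfy $(*)$, a contradiction.

So all positions of $C$ play (N2) or (N3), and the edges inside $C$ carry no silent moves. Let $C_1\supseteq\dots\supseteq C_m$ be a nest in $C$. Let $j_i$ be the largest index played in $C_i$, and let $Q_i$ be the set of positions of $C_i$ that play it.
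\begin{itemize}
\item Some $z_i\in Q_i$ plays (N3). Otherwise $(*)$ would hold in $C_i$ for $Q_i$ and $\beta=2j_i+1$.
\item Every $z\in Q_i$ that plays (N3) lies in $\partial C_i$. Otherwise $X_z$ would meet $C_i$, since $z$ leaks into $X_z$, and $(*)$ would hold in $C_i$ for $\{z\}$ and $\beta=2j_i+3$.
\end{itemize}
The first point gives $j_1<k$. As $z_{i+1}\notin\partial C_i$, the second gives $z_{i+1}\notin Q_i$, so $j_{i+1}<j_i$. Since $j_m\ge0$, we obtain $m\le k$.
\qed

\subsubsection{Proof of Lemma~\ref{lem:circuit}.}
Let $\Lambda$ be a common denominator of the numbers $r(a,u)$. For forcing, put $w_u=(n+1)\Lambda\,r(a,u)$. For leaking, use the same weights but subtract $1$ from $w_u$ whenever $\delta(a,u)$ is right-open. The weights are non-negative integers. By Lemma~\ref{lem:local}, each predicate is a disjunction of some inputs and the condition $\sum_{u\notin X}w_u<(n+1)\Lambda$. This condition has the form $\sum_{u\in X}w_u>\theta$ for an integer $\theta$, and $\theta\ge0$ because the predicate is false for $X=\emptyset$.

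Let $g_i=\sum_{u\in X}\lfloor w_u/2^i\rfloor-\lfloor\theta/2^i\rfloor$. Then $g_i=0$ once $i$ exceeds the bit lengths of these numbers, and we must decide whether $g_0\ge1$. We have $g_i=2g_{i+1}+m_i-\theta_i$, where $\theta_i$ is bit $i$ of $\theta$ and $m_i\le n$ counts the $u\in X$ for which bit $i$ of $w_u$ is set. If $g_{i+1}\ge1$ then $g_i\ge1$, and if $g_{i+1}\le-n$ then $g_i\le-n$. So the value $\hat g_i$ of $g_i$ clipped to $[-n,1]$ is a non-decreasing function of $\hat g_{i+1}$ and $m_i$.

The conditions $m_i\ge h$ have monotone circuits of size $O(n^2)$, obtained by scanning the inputs one at a time. Each condition $\hat g_i\ge x$ is a disjunction of $O(n^2)$ conjunctions of the form $(\hat g_{i+1}\ge x')\wedge(m_i\ge h)$. This gives a monotone circuit in polynomial time. Constants can be eliminated, because the predicate is false for $\emptyset$ and true for $\post(a)$.
\qed

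\subsubsection{Proof of Lemma~\ref{lem:hard}.}
Restrict the game graph to the moves allowed by $\pi$ and to the vertices reachable from $v$. Then $\pi$ wins if and only if every cycle has even highest priority. In $\mdp^\pi$, a choice state can give probability $1$ to any of its successors. A gadget state leaks into each of its two successors, and is forced into neither. So the ILECs are the strongly connected sets that contain an edge, and the boundary of an ILEC consists of its gadget states that have a successor outside it.

$(\Leftarrow)$
Suppose that $\pi$ does not win, and take a simple cycle with odd highest priority $2i-1$. Each even gadget on the cycle has at least $k-i+1$ states. For $1\le h\le k-i+1$, let $C_h$ consist of the choice states and odd gadgets of the cycle, together with $x_1,\dots,x_{k-i+2-h}$ from each even gadget of the cycle. This is a bad ILEC, and its boundary consists of the last included state of each even gadget. So these sets form a nest. Extend it by the $i$ sets $\{y_h,\dots,y_i\}$, for $1\le h\le i$, in a gadget of priority $2i-1$ on the cycle. The result has length $k+1$, so $D_\pi(s_v)>k$.

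$(\Rightarrow)$
Suppose that $\pi$ wins, and let $C_1\supseteq\dots\supseteq C_m$ be a nest in a bad ILEC reachable from $s_v$. Let $C_1,\dots,C_g$ be the members that contain a choice state. The other members lie in a single odd gadget, whose depth equals its number of states by Example~\ref{ex:chain}. If $g=0$, this gives $m\le k$.

Let $g\ge1$. The vertices whose choice states lie in $C_g$ are those of a closed walk in the game graph, so their highest priority is an even number $2i$. The entry $x_1$ of the gadget of a vertex with this priority lies in $C_g$. If $x_h\in C_j$ with $j\ge2$, then $x_h\notin\partial C_{j-1}$, so $x_{h+1}\in C_{j-1}$. Since $x_{k-i+1}=\top$ is not in $C_1$, it follows that $g\le k-i$.

If $m>g$, then $C_{g+1}$ lies in the gadget of a vertex with some odd priority $2i'-1$. The choice state of that vertex is the only exit from the gadget, so it lies in $C_g$. Hence $i'\le i$, and $m-g\le i'\le i$. In all cases $m\le k$, so $D_\pi(s_v)\le k$.
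\qed

\end{document}
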